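\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bX}{\bar{X}}
\newcommand{\Test}{\mathrm{Test}}
\newcommand{\clip}{\mathrm{clip}}

\begin{document}
\title{Adaptive Statistical Learning with Strongly Mixing Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A holdout set loses its value once the analyst's queries begin to depend on it. Dwork \emph{et al}.\ showed how to reuse a holdout set of i.i.d.\ samples, and Zhao extended their method to correlated samples. For a reversible Markov chain with spectral gap $g$ and least stationary probability $\rho$, Zhao's theorem needs $\widetilde O\big(B\ln(1/\rho)/(g\tau^2)\big)$ samples to keep accuracy $\tau$ through $B$ overfitting queries. Later methods can either remove the factor $\ln(1/\rho)$, which is at least of the order of the dimension of the data, or give a square-root dependence on the number of queries, but not both. We show that
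$\widetilde O\big(g^{-1}(\sqrt B/\tau+1/\tau^2)\big)$
samples suffice, on a state space of any size. This is optimal in $B$, $\tau$ and $g$ up to logarithmic factors. The result holds for every sequence with a common marginal whose strong mixing coefficients satisfy $\alpha(t)\le e^{-gt}$. We also show that differential privacy does not imply generalization for such data. Our proof rests instead on a new theorem: after the sequence is thinned along a Cantor set, adaptively chosen sums with Gaussian noise cannot distinguish it from an i.i.d.\ sample, even though the two may be far apart in total variation.
\end{abstract}

\section{Introduction}

A learned predictor is usually judged on a holdout set that played no part in its training. The estimate is reliable because the predictor is independent of that set. An analyst who looks at the estimate, revises the predictor and tests it again gives up this independence, and may end up overfitting the holdout set. Dwork \emph{et al}.\ \cite{DFH-nips,DFH-stoc} used differential privacy to make the holdout set reusable. Their algorithm answers many adaptive queries to accuracy $\tau$, and its sample size is governed by the number $B$ of queries that overfit the training set. For i.i.d.\ data the cost of adaptivity is now known up to logarithms. Gribelyuk \emph{et al}.\ \cite{GLL} recently answered $m$ adaptive queries with $\widetilde O(\sqrt m/\tau+1/\tau^2)$ samples, matching the lower bounds of \cite{HU,SU}.

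Many datasets, such as location traces, sensor readings and simulation output, are correlated sequences. Zhao \cite{Zhao} studied holdout reuse for correlated samples through Bayesian differential privacy. Consider a reversible Markov chain with spectral gap $g$ and least stationary probability $\rho$. For $m$ queries and failure probability $\beta$, Theorem~2 of \cite{Zhao} gives the sample size
\begin{equation}\label{eq:zhao}
O\Big(\frac{B}{g\tau^2}\,\ln\frac1{\rho\tau}\,\ln\frac m\beta\Big),
\end{equation}
where we have taken the dependence on $g$ and $\rho$ from the proof. The factor $\ln(1/\rho)$ is significant: for a chain on $\{0,1\}^d$ it is at least $d\ln2$.

Known techniques improve on (\ref{eq:zhao}) in two ways. First, one may keep one sample per mixing time, couple the kept samples with independent ones, and apply an i.i.d.\ result. With \cite{GLL} this costs $\widetilde O\big(g^{-1}\ln(1/\rho)(\sqrt m/\tau+1/\tau^2)\big)$. Second, one may combine transcript compression \cite{DFH-nips,KSS} with Hoeffding's inequality for Markov chains \cite{LP}. This costs $\widetilde O(B/(g\tau^2))$. The first bound grows with the dimension, and the second allows only linearly many overfitting queries. The second limitation is not an accident. Rapoport, Cohen and Stemmer \cite{RCS} proved that Hoeffding-type concentration alone does not let noise addition answer more than linearly many queries.

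We remove both losses. Our algorithm needs
\[
\widetilde O\bigg(\frac1g\Big(\frac{\sqrt B}{\tau}+\frac1{\tau^2}\Big)\bigg)
\]
samples, which is optimal up to logarithmic factors. It requires neither reversibility nor the Markov property, only geometric decay of Rosenblatt's strong mixing coefficients. In particular, $n$ steps of a stationary random walk on an expander support $n^2/\operatorname{polylog}n$ adaptive queries, even when $n$ is far below the mixing time.

The main new step is Theorem~\ref{thm:fool}. It says that an analyst who sees a suitably thinned mixing sequence only through noisy sums cannot tell it from an i.i.d.\ sample. To reach the optimal dependence on $\tau$, we take the hierarchy of reweighted samples from \cite{GLL} and rebuild it so that it can be simulated with few noisy sums.

Section~\ref{sec:prelim} gives the definitions and Section~\ref{sec:results} states the results. Section~\ref{sec:proofs} and the Appendix contain the proofs. Section~\ref{sec:related} discusses related work, and Section~\ref{sec:concl} concludes.

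\section{Preliminaries}\label{sec:prelim}

\subsection{Adaptive Statistical Learning}

The holdout dataset $X=[X_1,\dots,X_n]$ has an unknown law $\cP$ on $\cX^n$. The universe $\cX$ is finite and may be arbitrarily large. All records have the same marginal law $\pi$. A \emph{statistical query} is a function $Q:\cX\to[0,1]$, and its true value is $Q(\cP)=\E_{x\sim\pi}Q(x)$.

The analyst holds a training dataset $D$. Both $D$ and the analyst's random coins are independent of $X$. The analyst submits queries $Q_1,\dots,Q_m$, each chosen after the earlier answers are seen. With $Q_j$ comes a \emph{training value} $d_j\in[0,1]$. Usually $d_j$ is the average of $Q_j$ over $D$, but we let the analyst choose it freely. For a constant $c\in(0,1)$, the number of overfitting queries up to time $j$ is
\[
Z_j=\big|\{j'\le j:\ |d_{j'}-Q_{j'}(\cP)|\ge c\tau\}\big|.
\]
The notation $\widetilde O$ hides powers of $\ln(2m/(\tau\beta))$ and a dependence on $c$. It hides no dependence on $\cX$, $\rho$ or $g$.

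\subsection{Strong Mixing}

The \emph{strong mixing coefficient} \cite{Ros} at lag $t\ge1$ is
\[
\alpha(t)=\sup\big|\pr[E\cap F]-\pr[E]\,\pr[F]\big|,
\]
where the supremum is over all $s$, all events $E$ determined by $X_1,\dots,X_s$, and all events $F$ determined by $X_{s+t},\dots,X_n$. Our assumption is that, for a known $g\in(0,1]$,
\begin{equation}\label{eq:mix}
\alpha(t)\le e^{-gt}\quad\text{for all }t\ge1 .
\end{equation}

Suppose that $X$ is a stationary Markov chain whose transition operator has norm at most $1-g$ on the mean-zero functions in $L^2(\pi)$. The difference above equals the covariance of $\pr[E\mid X_s]$ and $\pr[F\mid X_{s+t}]$, so it is at most $(1-g)^t$ in absolute value. Hence (\ref{eq:mix}) holds. For a reversible chain, $g$ is the spectral gap used in \cite{Zhao}. Condition (\ref{eq:mix}) also passes to functions of the chain, and so covers hidden Markov models.

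For a reversible chain that does not start from $\pi$, one can discard the first $\lceil g^{-1}\ln(1/(\rho\beta))\rceil$ records. The rest is within total variation distance $\beta$ of a stationary chain. This cost is paid once and is additive.

\subsection{Gaussian Protocols}

A \emph{Gaussian protocol} on $x\in\cX^N$ has a fixed finite number $k$ of rounds. Round $j$ publishes
\[
y_j=S_j+\xi_j,\qquad S_j=\sum_{i=1}^N\phi_{j,i}(x_i;y_1,\dots,y_{j-1}),
\]
where the $\phi_{j,i}$ are real measurable functions and the $\xi_j$ are independent standard normal variables. We write $Y$ for the random transcript and $p(y\mid x)$ for its density. Record $i$ has \emph{influence} at most $\epsilon$ if
\[
\sum_{j=1}^k\max_{a\in\cX}\phi_{j,i}(a;y_1,\dots,y_{j-1})^2\le\epsilon^2\quad\text{for every }y .
\]
For example, answering $k$ adaptive statistical queries by their sample means plus $\mathcal N(0,\sigma^2)$ noise is, after rescaling, a Gaussian protocol with influences at most $\sqrt k/(N\sigma)$. A protocol may also use \emph{public coins} independent of the data. We handle these by conditioning on them.

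We write $|\cdot|$ for the Euclidean norm. If each $V_j$ is a function of $x$ and $y_1,\dots,y_{j-1}$, then integrating out $\xi_k,\dots,\xi_1$ in turn gives
\begin{equation}\label{eq:mart}
\E\exp\big(\langle\xi,V\rangle-|V|^2/2\big)=1 .
\end{equation}

\subsection{Thinning Along a Cantor Set}\label{sec:cantor}

Let $N$ be a power of two. A \emph{dyadic block} is a set $\{as+1,\dots,(a+1)s\}\subseteq\{1,\dots,N\}$, where $a$ is an integer and $s$ is a power of two. Each $i<N$ is the last index in the left half of exactly one dyadic block. Let $s(i)$ be the size of that block. We call times $t_1<\dots<t_N\le n$ \emph{$(\epsilon,\lambda)$-spaced} if
\begin{equation}\label{eq:spaced}
\alpha(t_{i+1}-t_i)\le\exp\big(-6\epsilon^2s(i)-11\lambda\big)\quad\text{for all }i<N .
\end{equation}
The \emph{retained records} are $\bX_i=X_{t_i}$.

Under (\ref{eq:mix}), the times
\begin{equation}\label{eq:times}
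t_1=1,\qquad t_{i+1}=t_i+\big\lceil(6s(i)+11\lambda)/g\big\rceil
\end{equation}
are $(1,\lambda)$-spaced. We have $\sum_is(i)=N\log_2N$. Therefore, for $\lambda\ge\ln(8N)$,
\begin{equation}\label{eq:length}
t_N\le N+(6N\log_2N+11N\lambda)/g\le21N\lambda/g .
\end{equation}

\section{The Results}\label{sec:results}

Fix integers $m\ge B\ge1$ and numbers $\tau,\beta,c\in(0,1)$. With $C_0$ a sufficiently large absolute constant, set
\begin{gather*}
L=\Big\lceil C_0\ln\frac{2m}{(1-c)\tau\beta}\Big\rceil,\qquad
\eta=\frac{(1-c)\tau}{12L},\qquad \sigma=\frac{\eta}{\sqrt{2L}},\qquad
h=\Big\lceil\frac{180L^3}{\eta^2}+\frac{90L^2\sqrt B}{\eta}\Big\rceil,\\
R=64L^5,\qquad\omega=8L^3,\qquad J=\lceil\log_2B\rceil+1,\qquad B_\ell=2^{J-1-\ell}\quad(0\le\ell<J).
\end{gather*}
Note that $J\le L$ and $B\le B_0<2B$. Let $N$ be the least power of two with $N\ge JRh$. We retain the records at the times (\ref{eq:times}), with $\lambda=L+\ln(8N)$.

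Among the retained indices, fix disjoint \emph{cells} $I_{\ell,r}$ of size $h$, one for each \emph{level} $\ell\in\{1,\dots,J\}$ and each \emph{replica} $r\in\{1,\dots,R\}$. Each cell has a weight function $w_{\ell,r}:\cX\to[0,2]$. While query $Q_j$ is being processed, the current \emph{predictions} are
\[
\mu_{0,r}=d_j,\qquad \mu_{\ell,r}=\frac1h\sum_{i\in I_{\ell,r}}w_{\ell,r}(\bX_i)\,Q_j(\bX_i)\quad(1\le\ell\le J).
\]

For $0\le\ell<J$, the procedure $\Test(\ell)$ compares two adjacent levels. It computes
\[
z_r=\mu_{\ell+1,r}-\mu_{\ell,r}+\sigma\xi_r\qquad(r=1,\dots,R),
\]
with fresh standard normal variables $\xi_r$. Replica $r$ \emph{votes} if $|z_r|>T_\ell$. The test \emph{fires} if the number $C$ of votes exceeds $\theta=\theta_\ell-\omega E$, where $E$ is a fresh exponential variable of mean $1$. The thresholds are
\[
T_0=\frac{(1+c)\tau}2,\quad\theta_0=\frac R2,\qquad\text{and}\qquad T_\ell=5\eta,\quad\theta_\ell=\frac R{4L}\quad\text{for }\ell\ge1 .
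\]

The full method is Algorithm~\ref{alg}, in which $\clip$ denotes pointwise projection onto $[0,2]$. The levels and their coupled updates follow the design of \cite{GLL}. The replicas, the voting tests and the thinning are what allow us to handle correlated data. Weights need only be stored at the retained records, so the algorithm makes $O(mJN)$ arithmetic operations and query evaluations.

\begin{algorithm}[t]
\caption{A reusable holdout for strongly mixing samples. Once it stops, every unanswered query receives $\perp$.}\label{alg}
\begin{algorithmic}[1]
\STATE set $w_{\ell,r}\equiv1$ for all $\ell,r$;
\FOR{each query $Q_j$ with training value $d_j$}
\STATE \emph{scan}: run $\Test(1),\dots,\Test(J-1)$ in order, until one fires or all have been run;\label{line:scan}
\IF{some $\Test(\ell)$ fired in this scan}
\FOR{each replica $r$ that voted in that test, with $s_r=\operatorname{sign}(z_r)$}
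\STATE $w_{\ell,r}\leftarrow\clip(w_{\ell,r}+\eta s_rQ_j)$ and $w_{\ell+1,r}\leftarrow\clip(w_{\ell+1,r}-\frac12\eta s_rQ_j)$;
\ENDFOR
\STATE if $\Test(\ell)$ has now fired $B_\ell$ times, stop (a \emph{breakdown}); otherwise return to the scan;
\ENDIF
\STATE run $\Test(0)$;
\IF{it fires}
\STATE output $a_j=\operatorname{median}_r(d_j+z_r)$; if $\Test(0)$ has now fired $B$ times, stop;
\ELSE
\STATE output $a_j=d_j$;
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Call a run \emph{successful} if the following three conditions hold.
\begin{itemize}
\item There is no breakdown.
\item Every answer $a_j\ne\perp$ satisfies $|a_j-Q_j(\cP)|<\tau$.
\item Whenever $\Test(0)$ fires, $|d_j-Q_j(\cP)|>c\tau$ and $|a_j-Q_j(\cP)|<(1-c)\tau/2$.
\end{itemize}

\begin{thm}\label{thm:main}
Let the holdout dataset satisfy (\ref{eq:mix}), and let
\[
n\ \ge\ \frac{21N\lambda}{g}\ =\ O\bigg(\frac{L^{12}}g\Big(\frac{\sqrt B}{(1-c)\tau}+\frac1{(1-c)^2\tau^2}\Big)\bigg).
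\]
Then, for every analyst, Algorithm~\ref{alg} is successful with probability at least $1-\beta$. In particular,
\[
\pr\Big[\exists j\le m:\ Z_{j-1}<B\text{ and }\big(a_j=\perp\text{ or }|a_j-Q_j(\cP)|\ge\tau\big)\Big]\le\beta .
\]
\end{thm}

We prove Theorem~\ref{thm:main} in Section~\ref{sec:pfmain}. Compared with (\ref{eq:zhao}), it replaces $B/\tau^2$ by $\sqrt B/\tau+1/\tau^2$, removes $\ln(1/\rho)$, and applies to a larger class of sequences. The power of $L$ is large and we have not optimized it. When $B$ and $\ln(1/\rho)$ are both small, (\ref{eq:zhao}) can therefore be the smaller bound.

The theorem also applies when there is no training set and every query must be answered. The next corollary, proved in Section~\ref{sec:pfcor}, matches the i.i.d.\ bounds of \cite{GLL} apart from the factor $1/g$ and logarithms.

\begin{cor}\label{cor:all}
Under (\ref{eq:mix}), one can answer $m$ adaptive statistical queries within $\tau$, with probability at least $1-\beta$, from
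\[
n=\widetilde O\bigg(\frac1g\Big(\frac1{\tau^2}+\min\Big\{\frac{\sqrt m}\tau,\frac{\sqrt{\ln|\cX|}}{\tau^2}\Big\}\Big)\bigg)
\]
records.
\end{cor}

We turn to optimality. Let $n_0(B,\tau)$ be the least number of i.i.d.\ samples with which, on every finite universe, some algorithm answers $B$ adaptive queries within $\tau$ with probability $9/10$. For $\tau$ below an absolute constant it is known that $n_0(B,\tau)=\widetilde\Omega(\sqrt B/\tau+1/\tau^2)$; see \cite{HU,SU} and \cite[Section~1]{GLL}.

\begin{thm}\label{thm:lower}
Suppose that an algorithm achieves the last inequality of Theorem~\ref{thm:main} with $\beta=1/20$, for all finite stationary reversible Markov chains with spectral gap at least $g$. Then $n\ge(n_0(B,\tau)-1)/(20g)$.
\end{thm}

Theorem~\ref{thm:lower} is proved in Section~\ref{sec:pflower}. It shows that Theorem~\ref{thm:main} is tight up to logarithmic factors, already for the chains considered in \cite{Zhao}.

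The correlations enter the proof of Theorem~\ref{thm:main} only through the following result.

\begin{thm}\label{thm:fool}
Let $\epsilon>0$, $\delta\in(0,1)$ and $\lambda\ge\ln(8N/\delta)$, and let $t_1<\dots<t_N$ be $(\epsilon,\lambda)$-spaced. Consider a Gaussian protocol in which every record has influence at most $\epsilon$. The laws of its transcript on $(X_{t_1},\dots,X_{t_N})$ and on $N$ independent draws from $\pi$ are within total variation distance $\delta$.
\end{thm}

Theorem~\ref{thm:fool} is proved in Appendix~\ref{app:fool}. It involves neither the number of rounds nor the size of the universe. By (\ref{eq:length}), any guarantee on the transcript of a Gaussian protocol with influences at most $1$ carries over from $N$ i.i.d.\ records to $21N\ln(8N/\delta)/g$ mixing records. This applies, for instance, to the accuracy bounds for the plain Gaussian mechanism in \cite{BNS,JLN}.

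Our last result explains why neither a coupling nor differential privacy can take the place of Theorem~\ref{thm:fool}. Recall that an algorithm is $(\epsilon,\delta)$-differentially private if changing one record changes the probability of any output event from $P$ to at most $e^\epsilon P+\delta$.

\begin{thm}\label{thm:dp}
For every $n\ge2$ there is a stationary, irreducible, aperiodic and reversible Markov chain with spectral gap at least $1/2$ that has the following properties. Let $N\ge2$ be even and let $t_1<\dots<t_N\le n$ be any times.
\begin{enumerate}
\item[(a)] The law of $(X_{t_1},\dots,X_{t_N})$ is at total variation distance at least $0.99$ from $\pi^N$.
\item[(b)] Some algorithm that reads only these records outputs, with probability at least $0.98$, a query $Q$ with $Q(X_t)=1$ for all $t\le n$ and $Q(\cP)\le0.01$. This algorithm is $(\epsilon,\delta)$-differentially private for all $\epsilon,\delta\in(0,1)$ with $\epsilon\ge C_1\sqrt{n\ln(2/\delta)}\,(\ln n)/N$, where $C_1$ is an absolute constant.
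\end{enumerate}
\end{thm}

Theorem~\ref{thm:dp} is proved in Appendix~\ref{app:dp}. The algorithm in part (b) adds Gaussian noise to sums over \emph{pairs} of records. So the restriction to sums over single records in Theorem~\ref{thm:fool} is essential.

\section{Proofs}\label{sec:proofs}

\subsection{Useful Lemmas}

The first lemma is Ibragimov's covariance inequality. Its constant is $4$ for real variables, and the form below follows by separating real and imaginary parts.

\begin{lem}[\cite{Ibr}]\label{lem:cov}
Let $f$ be a function of $X_1,\dots,X_s$ and $f'$ a function of $X_{s+t},\dots,X_n$, both complex valued and of modulus at most $1$. Then $|\E[ff']-\E f\,\E f'|\le16\alpha(t)$.
\end{lem}

The second lemma says that, on i.i.d.\ data, a small reweighting undoes the bias caused by adaptivity. The idea and the choice of weights are from \cite{GLL}. We prove the version that we need.

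\begin{lem}\label{lem:ref}
Run a Gaussian protocol on $\bX\sim\pi^N$, and let the queries $Q_1,\dots,Q_m$ be functions of its transcript. Let $I$ be a set of $h\ge8L/\eta^2$ records, each of influence at most $\epsilon$, where $0<\epsilon\le1/(4L)$. There are random variables $u_i$ such that, except with probability $(6h+2m+12/\eta)e^{-L}$,
\[
|u_i-1|\le4L\epsilon\quad(i\in I),\qquad
\Big|\frac1h\sum_{i\in I}u_iQ_j(\bX_i)-Q_j(\cP)\Big|\le\eta\quad(j\le m).
\]
\end{lem}

\begin{proof}
Let $\mathcal F_i$ be generated by $Y,\bX_1,\dots,\bX_i$, and put
\[
u_i=\frac{p(Y\mid\bX_1,\dots,\bX_{i-1})}{p(Y\mid\bX_1,\dots,\bX_i)} .
\]
By Bayes' rule, $\E[u_iQ_j(\bX_i)\mid\mathcal F_{i-1}]=Q_j(\cP)$.

Fix $i\in I$, and obtain $\bX'$ from $\bX$ by redrawing record $i$ independently. Then
\[
\frac{p(Y\mid\bX')}{p(Y\mid\bX)}=\exp\big(\langle\xi,\Delta\rangle-|\Delta|^2/2\big),
\]
where $\Delta_j$ is the change in $S_j$, so that $|\Delta|\le2\epsilon$. Let $t=\pm1/(2\epsilon)$. By (\ref{eq:mart}) with $V=t\Delta$, the $t$-th power of this ratio has mean at most $e^{2(t^2-t)\epsilon^2}\le e$. The conditional expectation of the ratio given $\mathcal F_i$ is $u_i$. Since $|t|\ge1$, Jensen's inequality gives $\E u_i^{t}\le e$.

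By Markov's inequality, $|\ln u_i|\le2L\epsilon\le1/2$ except with probability $2e^{1-L}\le6e^{-L}$. In that case $|u_i-1|\le4L\epsilon\le1$. The moment bound with $t=1/(2\epsilon)\ge2L$ also gives $\E[u_i\mathbf 1\{u_i>2\}]\le2^{1-t}e\le6e^{-L}$. Hence, except with probability $12e^{-L}/\eta$,
\begin{equation}\label{eq:bias}
\frac1h\sum_{i\in I}\E\big[u_i\mathbf 1\{u_i>2\}\mid\mathcal F_{i-1}\big]\le\frac\eta2 .
\end{equation}

For each $j$, the variables $u_i\mathbf 1\{u_i\le2\}Q_j(\bX_i)$ lie in $[0,2]$. By the Azuma--Hoeffding inequality, their average over $I$ is within $\eta/2$ of the average of their conditional means, except with probability $2e^{-h\eta^2/8}\le2e^{-L}$. By (\ref{eq:bias}), the latter average is within $\eta/2$ of $Q_j(\cP)$. When all $|u_i-1|\le1$ the indicators equal $1$, and a union bound finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pfmain}

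By (\ref{eq:length}), all retained times are at most $n$. The stated order of $N\lambda$ follows from $N\le2JRh$ and $\lambda=O(L)$. In a successful run, $\Test(0)$ fires at most $Z_{j-1}$ times before query $j$, so the second assertion of the theorem follows from the first.

Algorithm~\ref{alg} computes too many noisy sums for Theorem~\ref{thm:fool} or Lemma~\ref{lem:ref} to apply directly. We therefore introduce a lazy version that omits most tests, analyze it on i.i.d.\ data, and then return to the real algorithm and the real data. Throughout, we fix $D$ and the analyst's coins.

\paragraph{Step 1: the lazy algorithm.}
A run has at most $m+\sum_{\ell\ge1}B_\ell\le3m$ scans, and hence at most $U=3mJ$ tests. Draw the variables $E$ and $\xi_1,\dots,\xi_R$ for each of these $U$ tests in advance. We regard the exponential variables as public coins.

The lazy algorithm exists only in the proof, and it knows $\pi$. Its \emph{history} consists of the earlier thresholds and the values $z_r$ of the tests it has executed. The history determines the current query, the training value and all weight functions. The lazy algorithm differs from Algorithm~\ref{alg} in two respects.
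\begin{itemize}
\item Before each test it computes the conditional expectation $\bar C$ of the vote count $C$ given its history, \emph{as if} the retained records had law $\pi^N$. Gaussian densities are positive, so Bayes' rule defines $\bar C$ for every history. If $\theta>\bar C+\omega$, it \emph{skips} the test and proceeds as though the test had not fired. Otherwise it \emph{executes} the test.
\item It stops as soon as it has executed $\Test(\ell)$ a total of $16LB_\ell$ times, for some $\ell\ge0$. We call this an \emph{overflow}.
\end{itemize}
For a skipped test, $z_r$ and $C$ denote the values that the test would have produced.

The lazy algorithm is a Gaussian protocol. An executed test consists of $R$ rounds, which publish $z_r/\sigma$, or $(d_j+z_r)/\sigma$ when $\ell=0$. We pad with empty rounds to a fixed length. A record at level $\ell$ takes part only in $\Test(\ell-1)$ and $\Test(\ell)$, in one round per test, and then $|\phi|\le2/(h\sigma)$. Even if one extra test is executed, it takes part in at most $24L2^{J-\ell}+1\le25L2^{J-\ell}$ rounds. Its influence is therefore at most
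\[
\epsilon_\ell=\frac{15L\,2^{(J-\ell)/2}}{h\eta}.
\]
By the choice of $h$,
\begin{equation}\label{eq:infl}
4L\epsilon_\ell\le\min\Big\{1,\ 2^{(J-\ell)/2}\frac\eta{3L}\Big\}.
\end{equation}

\paragraph{Step 2: a good event for i.i.d.\ data.}
In Steps 2 and 3 let $\bX\sim\pi^N$. Let $\mathcal G$ be the event that the lazy run has the following properties.
\begin{enumerate}
\item[(i)] In every test, skipped or executed, $E\le L$ and all $|\sigma\xi_r|\le\eta$.
\item[(ii)] In every test, skipped or executed, $|C-\bar C|\le\omega$.
\item[(iii)] There is no overflow.
\item[(iv)] Every cell $I_{\ell,r}$ satisfies the conclusion of Lemma~\ref{lem:ref} with $\epsilon=\epsilon_\ell$.
\end{enumerate}
Property (i) fails with probability at most $U(2R+1)e^{-L}$. Property (iv) fails with probability at most $JR(6h+2m+12/\eta)e^{-L}$.

For (ii), note that each round involves the records of a single replica. The likelihood of a given history is thus a product with one factor for each replica. So the replicas are independent given the history, and so are their votes. Hoeffding's inequality bounds the failure probability of (ii) by $2Ue^{-2\omega^2/R}=2Ue^{-2L}$.

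For (iii), call a test \emph{certain} if $\theta<\bar C-\omega$. Given the past, a test is executed when $E\ge a$ and is certain when $E>a+2$, for some real number $a$. We have $\pr[E>a+2\mid E\ge a]\ge e^{-2}>1/8$. Divide the executions of $\Test(\ell)$ into consecutive batches of $8L$. The probability that a given batch is completed without a certain test is at most $(7/8)^{8L}\le e^{-L}$. Under (ii) every certain test fires, and $\Test(\ell)$ fires at most $B_\ell$ times in any run. An overflow completes $2B_\ell$ batches, so one of them has no certain test. There are at most $\sum_\ell2B_\ell\le8m$ batches. Hence the probability that (ii) holds and (iii) fails is at most $8me^{-L}$.

Altogether, $\mathcal G$ fails with probability at most $\kappa e^{-L}$, where $\kappa$ is bounded by a fixed polynomial in $m$, $L$ and $1/((1-c)\tau)$.

\paragraph{Step 3: on $\mathcal G$ the lazy run is successful.}
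Since $\omega L=R/(8L)$, property (i) gives
\begin{equation}\label{eq:theta}
\frac R{8L}\le\theta\le\frac R{4L}\quad\text{for }\ell\ge1,\qquad\frac{3R}8\le\theta\le\frac R2\quad\text{for }\ell=0 .
\end{equation}
By (ii), every skipped test has $C<\theta$. So a test is treated as firing exactly when $C>\theta$.

We first rule out a breakdown. With the weights $u_i\in[0,2]$ from (iv), define
\[
\Psi=\sum_{r=1}^R\sum_{\ell=1}^J\frac{2^\ell}h\sum_{i\in I_{\ell,r}}\big(w_{\ell,r}(\bX_i)-u_i\big)^2\ \ge0 .
\]
By (\ref{eq:infl}) and $J\le L$, initially $\Psi\le2^JR\eta^2/(9L)$. Suppose that $\Test(\ell)$ fires for some $\ell\ge1$, and that replica $r$ votes. Put
\[
e_{\ell,r}=\frac1h\sum_{i\in I_{\ell,r}}\big(w_{\ell,r}(\bX_i)-u_i\big)Q_j(\bX_i),
\]
and define $e_{\ell+1,r}$ in the same way. By (i), $s_r(\mu_{\ell+1,r}-\mu_{\ell,r})\ge4\eta$. By (iv), it follows that $s_r(e_{\ell+1,r}-e_{\ell,r})\ge2\eta$. Clipping does not increase the distance to a point of $[0,2]$. The update of replica $r$ therefore changes $\Psi$ by at most
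\[
2^\ell\big(2\eta s_re_{\ell,r}+\eta^2\big)+2^{\ell+1}\Big(-\eta s_re_{\ell+1,r}+\frac{\eta^2}4\Big)
\le2^\ell\Big(-4\eta^2+\frac32\eta^2\Big)\le-2^{\ell+1}\eta^2 .
\]
By (\ref{eq:theta}), more than $R/(8L)$ replicas vote whenever the test fires. So $B_\ell$ firings would lower $\Psi$ by at least $2^JR\eta^2/(8L)$, which exceeds its initial value. Since $\Psi$ never increases, there is no breakdown.

Next we check the answers. The weights at level $J$ remain equal to $1$: if $J=1$ there are no updates, and if $J\ge2$ the first firing of $\Test(J-1)$ would be a breakdown. By (iv) and (\ref{eq:infl}), $|\mu_{J,r}-Q_j(\cP)|\le2\eta$ for every $r$.

Consider the last scan for $Q_j$, in which no test fires. Call a replica \emph{quiet} if it votes in no test of this scan. By (\ref{eq:theta}), at least $3R/4$ replicas are quiet. In a quiet replica, the predictions at adjacent levels among $1,\dots,J$ differ by at most $6\eta$. Its value $z_r$ in the ensuing $\Test(0)$ thus satisfies
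\begin{equation}\label{eq:quiet}
|d_j+z_r-Q_j(\cP)|\le\eta+6(J-1)\eta+2\eta<6L\eta=\frac{(1-c)\tau}2 .
\end{equation}
If $\Test(0)$ does not fire, then at most $R/2$ replicas vote. Some quiet replica then has $|z_r|\le T_0$, and (\ref{eq:quiet}) gives $|d_j-Q_j(\cP)|<\tau$. If it fires, then more than $3R/8$ replicas vote. Some quiet replica then has $|z_r|>T_0$, and (\ref{eq:quiet}) gives $|d_j-Q_j(\cP)|>c\tau$. In this case the median has error less than $(1-c)\tau/2$, because more than half of the replicas satisfy (\ref{eq:quiet}). So the run is successful.

\paragraph{Step 4: correlated data.}
Let $F_0$ be the event that the lazy run overflows or is not successful. For $1\le b\le U$, let $F_b$ be the event that its $b$-th test is skipped although $C>\theta$. None of these events meets $\mathcal G$, so on i.i.d.\ data each has probability at most $\kappa e^{-L}$.

Given the public coins, $F_0$ is determined by the lazy transcript. For $b\ge1$, the event $F_b$ is determined by the transcript of the protocol that runs the lazy algorithm up to its $b$-th test and then executes that test in any case. All these protocols have influences at most $1$, by (\ref{eq:infl}). Theorem~\ref{thm:fool} with $\delta=e^{-L}$ shows that, on the true data, each $F_b$ has probability at most $(\kappa+1)e^{-L}$.

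Now run Algorithm~\ref{alg} and the lazy algorithm on the true data, with the same random variables. If none of $F_0,\dots,F_U$ occurs, then by induction on the tests the two runs make the same updates and give the same answers, and both are successful. The failure probability is at most $(U+1)(\kappa+1)e^{-L}$. This is at most $\beta$ when $C_0$ is large enough. \qed

\subsection{Proof of Corollary~\ref{cor:all}}\label{sec:pfcor}

Taking $B=m$ in Theorem~\ref{thm:main} gives the first term of the minimum. For the second, take $c=1/2$ and $B=\lfloor2\ln|\cX|/\tau^2\rfloor+1$, which we may assume is at most $m$. We generate the training values by multiplicative weights, as in \cite{HR}. Keep a distribution $\hat\pi$, initially uniform, and set $d_j=\E_{\hat\pi}Q_j$. When $\Test(0)$ fires, let $s=\operatorname{sign}(a_j-d_j)$, multiply $\hat\pi$ by $e^{2\tau sQ_j}$, and normalize.

In a successful run, each firing has $s(Q_j(\cP)-d_j)>\tau/2$. By Hoeffding's lemma, the relative entropy of $\pi$ with respect to $\hat\pi$ then changes by at most $-2\tau s(Q_j(\cP)-d_j)+\tau^2/2\le-\tau^2/2$. It starts at no more than $\ln|\cX|$ and stays nonnegative. So $\Test(0)$ fires fewer than $B$ times, and every query is answered. \qed

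\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:pflower}

Given $\pi$, consider the stationary chain that stays in place with probability $1-g$ and otherwise moves to a fresh draw from $\pi$. It is reversible, and its nontrivial eigenvalues equal $1-g$. By Markov's inequality, a trajectory of length $n$ uses at most $1+20gn$ draws, except with probability $1/20$.

So we can simulate the given algorithm from $\lfloor1+20gn\rfloor$ i.i.d.\ samples, using any fixed training set. Since $Z_{j-1}<B$ for all $j\le B$, the first $B$ answers are accurate with probability at least $9/10$. Hence $1+20gn\ge n_0(B,\tau)$. \qed

\section{Related Work}\label{sec:related}

The study of adaptive queries on i.i.d.\ data began with Dwork \emph{et al}.\ \cite{DFH-nips,DFH-stoc} and Hardt and Ullman \cite{HU}. Steinke and Ullman \cite{SU} sharpened the lower bound. Bassily \emph{et al}.\ \cite{BNS} obtained the sample size $\widetilde O(\sqrt m/\tau^2)$, and Jung \emph{et al}.\ \cite{JLN} gave a proof based on the posterior law of the dataset. Gribelyuk \emph{et al}.\ \cite{GLL} found the optimal dependence on $\tau$. The reference weights, the hierarchy and the shared potential used above are their ideas. Their analysis assumes independent samples, and their comparisons between levels use the AboveThreshold algorithm, which is not a Gaussian protocol of small influence. Our voting tests are a form of sample-and-aggregate \cite{NRS}. The way we charge executed tests to firing ones goes back to Hardt and Rothblum \cite{HR}.

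For correlated data, Zhao \cite{Zhao} used Bayesian differential privacy \cite{YSN}. Besides (\ref{eq:zhao}), that paper states a bound for general dependency graphs in terms of Markov quilts and max-influence. We treat sequences only. On the chain of Theorem~\ref{thm:dp}, the max-influence between any two records is infinite, so the quilt bound gives nothing there. Kontorovich, Sadigurschi and Stemmer \cite{KSS} obtained $\widetilde O(\sqrt m/\tau^2)$ when the law of a record given all the others is, on average over the records, within $O(\tau)$ of its marginal. That condition also fails on this chain, for any choice of two or more retained records. Bassily and Freund \cite{BF}, and the second part of \cite{KSS}, assume only that each query is concentrated. Their efficient algorithms answer linearly many queries, and \cite{RCS} shows that this is the limit for noise addition in that model. Theorem~\ref{thm:main} shows that geometric strong mixing is enough additional structure to recover the quadratic number.

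The proof of Theorem~\ref{thm:fool} draws on two older constructions. Merlev\`ede, Peligrad and Rio \cite{MPR} used Cantor sets to prove a Bernstein inequality for one fixed sum under strong mixing. Impagliazzo, Nisan and Wigderson \cite{INW} fooled protocols of low communication by decoupling the two halves of the input recursively. Expander walks are also known to fool symmetric functions of fixed labels \cite{CPT,GV}. In our setting the labels are chosen adaptively, and the transcript may be quadratically longer than the sample. We replace the bound on communication by a bound on a tensor norm of the truncated likelihood. The predictor used for the truncation is an instance of the exponential weights method.

\section{Conclusion}\label{sec:concl}

Up to logarithmic factors, a holdout sequence of length $n$ that mixes strongly at rate $g$ can be reused as often as $gn$ independent samples, and in the worst case no more often. This determines the sample complexity of holdout reuse for stationary reversible Markov chains in terms of the spectral gap alone. The guarantee comes from the additive form of the released statistics, and differential privacy by itself does not provide it. We leave open the best power of the logarithm, the optimal rate under slower mixing, and whether the thinning can be avoided.

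\appendix
\section{Appendix}

\subsection{Establishing Theorem~\ref{thm:fool}}\label{app:fool}

We replace the law of the retained records by a product law, one dyadic block at a time. Lemma~\ref{lem:cov} lets us decouple the two halves of a block inside any product of bounded functions. The task is to write the likelihood of the transcript, after a harmless truncation, as a combination of such products with coefficients that are not too large.

\paragraph{A normalization.}
We may assume that $\sum_i\max_a\phi_{j,i}(a;y_1,\dots,y_{j-1})^2\le1/2$ in every round. To arrange this, replace each round by $q=\lceil2N\epsilon^2\rceil$ rounds that use the functions $\phi_{j,i}/\sqrt q$. The sum of their outputs, divided by $\sqrt q$, has the law of the original output and is used in its place. The influences are unchanged, and the old transcript is a function of the new one.

\paragraph{A norm.}
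For a nonempty set $A$ of indices and $f:\cX^A\to\mathbb C$, let $\|f\|$ be the infimum of $\sum_r|c_r|$ over all finite representations
\[
f(x)=\sum_rc_r\prod_{i\in A}f_{r,i}(x_i),\qquad|f_{r,i}|\le1 .
\]
This is the projective tensor norm on a finite-dimensional space. It satisfies $\|ff'\|\le\|f\|\,\|f'\|$, and it does not increase when some coordinates are fixed.

Call $V:\cX^A\to\mathbb R^k$ \emph{additive} if it is a constant plus a sum of functions of single coordinates. Then $\|e^{\mathrm i\langle\zeta,V\rangle}\|\le1$ for every $\zeta\in\mathbb R^k$. Averaging over $\zeta$ gives
\begin{equation}\label{eq:cf}
\|\psi(V)\|\le1\quad\text{whenever $\psi$ is the characteristic function of a probability law.}
\end{equation}
We use this for $e^{-|v|^2/2}$ on $\mathbb R^k$, and for $e^{-|v|}$ and $\Lambda(v)=\max\{1-|v|,0\}$ on $\mathbb R$.

\paragraph{Factoring the likelihood.}
Let $\gamma$ be the standard Gaussian density on $\mathbb R^k$.

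\begin{lem}\label{lem:factor}
Let $A$ be a set of $s$ indices, and fix the values of all records outside $A$. One can write
\begin{equation}\label{eq:factor}
p(y\mid x)=p_0(y)\,e^{H(y,x_A)}\,e^{-|V(y,x_A)|^2/2},
\end{equation}
where $p_0$ is a probability density, and where $H\in\mathbb R$ and $V\in\mathbb R^k$ are additive in $x_A$ for each $y$. Moreover, if the records in $A$ are independent draws from $\pi$ and $Y$ is the resulting transcript, then
\[
\pr\big[|H|>3\epsilon^2s+4\lambda\big]\le3e^{-\lambda}.
\]
\end{lem}

\begin{proof}
Fix $y$. We define numbers $M_j$ and probability laws $\nu_j$ on $\cX^A$ recursively, starting from $\nu_0=\pi^A$:
\[
M_j=\E_{\nu_{j-1}}S_j,\qquad V_j=S_j-M_j,\qquad W_j=y_j-M_j,\qquad\nu_j\propto e^{W_jV_j}\,\nu_{j-1}.
\]
Each $V_j$ is additive in $x_A$, and $W_j$ does not depend on $x_A$. So every $\nu_j$ is a product law. Also, $M_j$ depends only on $y_1,\dots,y_{j-1}$, so $p_0(y)=\gamma(W)$ is a probability density. Since $p(y\mid x)=\gamma(W-V)$, equation (\ref{eq:factor}) holds with $H=\langle W,V\rangle$.

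Let $v_j=\sum_{i\in A}\max_a\phi_{j,i}(a;y_1,\dots,y_{j-1})^2$. Then $v_j\le1/2$ and $\sum_jv_j\le\epsilon^2s$. Hoeffding's lemma for the product law $\nu_{j-1}$ gives $\E_{\nu_{j-1}}e^{W_jV_j}\le e^{v_jW_j^2/2}$. Multiplying over $j$, we obtain, for every $y$,
\[
\E_{x_A\sim\pi^A}\,e^{H(y,x_A)}=\prod_j\E_{\nu_{j-1}}e^{W_jV_j}\le\prod_je^{v_jW_j^2/2}.
\]

Let $p_1$ be the density of the process in which $y_j$, given the past, is normal with mean $M_j$ and variance $1/(1-v_j)$. Under the joint law of the records and the transcript, (\ref{eq:factor}) gives
\[
\E\,e^{|V|^2/2}=\int p_0(y)\,\E_{\pi^A}e^{H}\,dy
\le\int p_1(y)\prod_j(1-v_j)^{-1/2}\,dy\le e^{\epsilon^2s}.
\]
The last step uses $(1-v)^{-1/2}\le e^v$ for $0\le v\le1/2$. Hence $|V|^2\le2\epsilon^2s+2\lambda$ except with probability $e^{-\lambda}$.

By (\ref{eq:mart}) applied to $V$ and $-V$, we have $|\langle\xi,V\rangle|\le|V|^2/2+\lambda$ except with probability $2e^{-\lambda}$. Finally $W=\xi+V$, so $H=\langle\xi,V\rangle+|V|^2$. Outside the exceptional events, $|H|\le\frac32|V|^2+\lambda\le3\epsilon^2s+4\lambda$.
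\end{proof}

\paragraph{The induction.}
Let $\cP_A$ be the marginal law of $(\bX_i)_{i\in A}$. Suppose that the records outside $A$ are set to fixed constants. For a law $\nu$ on $\cX^A$ and a function $G(y,x_A)$, write
\[
\E_\nu[G]=\sum_{x_A}\nu(x_A)\int p(y\mid x)\,G(y,x_A)\,dy .
\]
The constants enter only through $p(y\mid x)$. We do not condition $\cP_A$ on them.

\begin{lem}\label{lem:ind}
Let $A$ be a dyadic block of size $s$, and set the records outside $A$ to arbitrary constants. Let $G:\mathbb R^k\times\cX^A\to[0,1]$ be measurable, with $\|G(y,\cdot)\|\le(N/s)^2$ for all $y$. Then
\[
\E_{\cP_A}[G]\ge\E_{\pi^A}[G]-4(s-1)e^{-\lambda}.
\]
\end{lem}

\begin{proof}
For $s=1$ the two laws coincide. Let $s\ge2$, and let $A_1$ and $A_2$ be the halves of $A$. Take $p_0$, $H$ and $V$ from Lemma~\ref{lem:factor}, and put $K=3\epsilon^2s+4\lambda$. Define
\[
\chi(v)=2\Lambda\Big(\frac v{2K}\Big)-\Lambda\Big(\frac vK\Big),\qquad G'=G\cdot\chi(H).
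\]
The function $\chi$ takes values in $[0,1]$, equals $1$ on $[-K,K]$, and vanishes outside $[-2K,2K]$. By Lemma~\ref{lem:factor},
\begin{equation}\label{eq:trunc}
\E_{\cP_A}[G]\ge\E_{\cP_A}[G'],\qquad\E_{\pi^A}[G']\ge\E_{\pi^A}[G]-3e^{-\lambda}.
\end{equation}
Because the claim is one-sided, we never need to know that the truncation is rare under $\cP_A$.

We now decouple the halves. By (\ref{eq:cf}), $\|\chi(H)\|\le3$ for each $y$. Wherever $\chi(H)\ne0$ we have $e^H=e^{2K}e^{-|H-2K|}$. So (\ref{eq:factor}) gives
\[
p(y\mid x)\,G'=p_0(y)\,e^{2K}\cdot e^{-|H-2K|}\cdot e^{-|V|^2/2}\cdot\chi(H)\cdot G .
\]
As functions of $x_A$, the last four factors have norms at most $1$, $1$, $3$ and $N^2$. Integrating over $y$, we find that the function $x_A\mapsto\int p(y\mid x)G'\,dy$ has norm at most $3N^2e^{2K}$. Apply Lemma~\ref{lem:cov} to each product in a representation of this function, and use (\ref{eq:spaced}) for the gap between $A_1$ and $A_2$. Since $48N^2\le e^{2\lambda}$,
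\begin{equation}\label{eq:dec}
\big|\E_{\cP_A}[G']-\E_{\cP_{A_1}\otimes\cP_{A_2}}[G']\big|\le48N^2e^{2K}e^{-6\epsilon^2s-11\lambda}=48N^2e^{-3\lambda}\le e^{-\lambda}.
\end{equation}

Finally, $G'$ takes values in $[0,1]$ and $\|G'(y,\cdot)\|\le3(N/s)^2\le(2N/s)^2$. This remains true when the records of either half are fixed. Apply the induction hypothesis to $A_1$ for each value of $x_{A_2}$, and average over $\cP_{A_2}$. Then apply it to $A_2$ for each value of $x_{A_1}$, and average over $\pi^{A_1}$. This gives
\begin{equation}\label{eq:hyb}
\E_{\cP_{A_1}\otimes\cP_{A_2}}[G']\ge\E_{\pi^A}[G']-4(s-2)e^{-\lambda}.
\end{equation}
Combining (\ref{eq:trunc}), (\ref{eq:dec}) and (\ref{eq:hyb}) proves the lemma.
\end{proof}

To finish, apply Lemma~\ref{lem:ind} with $A=\{1,\dots,N\}$ and with $G$ the indicator of a measurable set of transcripts. This $G$ does not depend on $x$, so $\|G(y,\cdot)\|\le1$. The probability of the set on the true data is therefore at least its probability on i.i.d.\ data minus $4Ne^{-\lambda}\le\delta$. The same holds for its complement, and Theorem~\ref{thm:fool} follows. \qed

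\subsection{Proof of Theorem~\ref{thm:dp}}\label{app:dp}

We use the following theorem of Lubotzky, Phillips and Sarnak \cite{LPS}. Let $p$ and $q$ be primes congruent to $1$ modulo $4$, with $q>p^8$ and $p$ a square modulo $q$. Then there is a connected, nonbipartite, $(p+1)$-regular graph on $q(q^2-1)/2$ vertices, with girth at least $2\log_pq$, whose nontrivial eigenvalues have modulus at most $2\sqrt p$.

Linnik's theorem \cite{Lin} says that the least prime congruent to $1$ modulo $a$ is at most $a^{O(1)}$. Choose a prime $p\equiv1\pmod{100n}$ with $p\le n^{O(1)}$, and a prime $q\equiv1\pmod{4p^{4n}}$ with $q\le p^{O(n)}$. By quadratic reciprocity, $p$ is a square modulo $q$. Let $X$ be the simple random walk on the resulting graph, started from the uniform law. Its spectral gap is at least $1-2\sqrt p/(p+1)\ge1/2$. The girth exceeds $2n$, and the vertices can be named with $k=O(n\ln n)$ bits. A ball of radius $n$ has at most $(p+1)^{n+1}$ vertices, which is less than $1\%$ of the graph.

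The vertices $X_{t_1}$ and $X_{t_2}$ are always within distance $n$. Two independent uniform vertices are this close with probability at most $0.01$. This proves (a).

For (b), form the $N/2$ disjoint pairs $(X_{t_i},X_{t_{i+N/2}})$. By the girth bound, two vertices are joined by at most one path of length at most $n$. Pair $i$ \emph{proposes} the vertex that lies $t_{N/2}-t_i$ steps from its first member along this path. If there is no such path or vertex, it proposes a fixed default vertex. For each of the $k$ bit positions, the algorithm averages that bit over all proposals, adds Gaussian noise of variance $1/(8\ln(200k))$, and rounds to $0$ or $1$. It outputs the indicator $Q$ of the ball of radius $n$ around the vertex so named, or around the default vertex if the name is invalid.

The walk backtracks at some step with probability at most $n/(p+1)\le0.01$. If it never does, it traces a path, and every pair proposes $X_{t_{N/2}}$. All $k$ bits are then rounded correctly, except with probability $0.01$. In that case the ball contains the whole trajectory, and $Q(\cP)\le0.01$.

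On any input, changing one record changes at most one proposal. The vector of averages therefore has Euclidean sensitivity at most $2\sqrt k/N$. For $\epsilon\in(0,1)$, adding Gaussian noise is $(\epsilon,\delta)$-differentially private whenever its standard deviation exceeds the sensitivity times $\sqrt{2\ln(1.25/\delta)}/\epsilon$ \cite[Theorem~A.1]{DR}. Since $k\ln(200k)=O(n\ln^2n)$, this holds under the stated condition on $\epsilon$. \qed

\end{document}
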